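\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Weber's law and negative stimulus sensitivity\\ in a bursting neural network model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field limit of linear age-dependent Hawkes processes with a strict refractory period, the steady activity increases with the stimulus and is most sensitive to it below criticality. We ask whether this also describes the time-averaged activity of a network started at rest. It does not, for any super-critical connectivity, if the interaction function has compact support and bounded variation and the refractory period is long enough. Under weak stimuli, the activity then converges to a periodic train of bursts, whose sensitivity we compute asymptotically. Over an exponentially wide range of stimuli, it follows Weber's law and exceeds the best steady sensitivity by an unbounded factor. For larger stimuli it becomes negative, although all interactions are excitatory.
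\end{abstract}

\section{Introduction}

Since the work of Kinouchi and Copelli \cite{KC}, excitable networks have been expected to sense a stimulus best near their critical point. Chevallier \cite{C18} proved a precise version of this for the mean-field limit of age-dependent Hawkes processes. He defined the \emph{stimulus sensitivity} as the derivative of the steady activity with respect to the input rate, and showed that it is positive and maximal at a sub-critical connectivity. The steady state does not depend on the time course of the synapses, so neither do these conclusions.

However, a network need not settle in its steady state. Oscillations above criticality were observed in \cite{KC}, and were related to long refractory periods in \cite{WMBO}. For time elapsed neuron equations, convergence to equilibrium is known in several regimes \cite{MQW}. Periodic solutions are studied in \cite{PPS,TCPS,PSR}, and linear stability with a delay in \cite{CCT}. This leads to the question of the present paper: \emph{how sensitive is the activity that the network actually produces}, averaged over a long time, when the stimulus is switched on at rest? We are not aware of a previous computation of this quantity in an oscillating regime.

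We answer it for every super-critical connectivity, when the stimulus is weak and the synapses are fast compared with the refractory period (Theorem \ref{thm:main}). Let $\beta$ be the product of the input rate and the refractory period. No steady state has a sensitivity above $1/(2\sqrt\beta)$. The bursting network reaches the order $1/(\beta\log(1/\beta))$ without any tuning of its connectivity. Its dynamic range, in decibels, can grow linearly with the refractory period, whereas that of the steady states stays below $29$ dB. Its response is also not monotone: beyond a stimulus that we locate, more input produces fewer spikes.

Several ingredients have antecedents. Without stimulus, our equation is a classical epidemic model with temporary immunity, a class of models known to oscillate \cite{G,HSD,DM}. Pulsating solutions of a related model are described by formal asymptotics in \cite{TC}. Relaxation cycles of epidemic differential equations are constructed in \cite{LLSY}, through the balance between decay and regrowth that also appears here. The size of a burst obeys the final size relation of \cite{KM}, and passage times that are logarithmic in a small perturbation are familiar near heteroclinic cycles \cite{SH}. A Weber--Fechner law produced by another mechanism, waves in an extended medium, is reported in \cite{K}. Our contribution is to prove convergence to the bursting cycle and to control its derivative in the stimulus, uniformly down to zero input.

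Section \ref{sec:model} contains the model and the results. The periodic solution is constructed in Section \ref{sec:periodic}. The two theorems are proved in Sections \ref{sec:proof} and \ref{sec:all}.

\section{Model definition and main results}\label{sec:model}

A neuron whose last spike is at least $\delta$ old fires at rate $\lambda(t)$, and the other neurons are silent. In the mean-field limit \cite{C17,C18}, the density $u(t,s)$ of neurons of age $s$ solves
\[
(\partial_t+\partial_s)u+\lambda(t)\mathbf 1_{s\ge\delta}\,u=0,\qquad a(t):=u(t,0)=\lambda(t)\int_\delta^{\infty}u(t,s)\,ds,
\]
with $\lambda=\mu+\alpha\,h*a$. Here $\mu>0$ is the stimulus, $h$ the interaction function and $\alpha\ge0$ the average connectivity. The critical connectivity is $\alpha_c=1$.

\begin{assumption}\label{ass}
The function $h$ is non-negative, has bounded variation and integral one, and vanishes outside $[0,1]$. Moreover $\delta\ge1$.
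\end{assumption}

This assumption is in force throughout. It takes the synaptic duration as the unit of time. Since sensitivities and $\beta:=\mu\delta$ are dimensionless, letting $\delta\to\infty$ is the same as speeding up the synapses at a fixed refractory period.

Let $S(t)$ be the fraction of non-refractory neurons. Integration along characteristics gives
\begin{equation}\label{eq:a}
a=\lambda S,\qquad \lambda=\mu+\alpha\,h*a,\qquad S(t)=1-\int_{t-\delta}^t a .
\end{equation}
A \emph{solution} means a solution of \eqref{eq:a} for $t\ge0$, with a non-negative history on $[-\delta,0]$ of integral less than one. Any initial age density provides such a history at time $\delta$. The network is \emph{started at rest} if no neuron is initially refractory, which corresponds to the zero history. From
\begin{equation}\label{eq:S}
S'(t)=a(t-\delta)-\lambda(t)S(t),
\end{equation}
we see that $0<S\le1$ and that solutions are global and bounded.

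The steady activity $a_\infty$ is such that $x=\delta a_\infty$ solves $\beta=x/(1-x)-\alpha x$. Hence the sensitivity $\sigma=\partial_\mu a_\infty$ of \cite{C18} satisfies $1/\sigma=x/(1-x)^2+\beta/x$, and
\begin{equation}\label{eq:steady}
0<\sigma\le\frac1{2\sqrt\beta}\qquad\text{for all }\alpha\ge0 .
\end{equation}

\begin{definition}
The \emph{response} of the network is $\bar a(\mu):=\limsup_{t\to\infty}t^{-1}\int_0^ta$, where $a$ is started at rest. Its \emph{effective sensitivity} is $\bar\sigma:=\partial_\mu\bar a$, when this derivative exists.
\end{definition}

For $\alpha>1$, let $m\in(0,1)$ solve $1-m=e^{-\alpha m}$, and put $\alpha_*:=\alpha(1-m)<1$. Define $r,r_*>0$ and $w_*,\kappa>0$ by
\[
\alpha\int h(s)e^{-rs}ds=1,\qquad \alpha_*\int h(s)e^{r_*s}ds=1,\qquad w_*:=\frac{1-m}{1-\alpha_*},\qquad \kappa:=(\alpha-1)w_*^2 .
\]
For instance, $r=r_*=\alpha m$ if $h=\mathbf 1_{[0,1]}$. The letters $c,C$ denote positive constants that depend only on $(h,\alpha)$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

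\begin{theorem}\label{thm:main}
Fix $h$ and $\alpha>1$. There is $\delta_0$ such that the following holds for $\delta\ge\delta_0$ and $0<\mu<\delta^{-3/2}$. Put $\eps:=\mu+e^{-r_*\delta}$. The activity started at rest is asymptotic to a non-constant periodic solution, whose period $T$ satisfies
\begin{equation}\label{eq:T}
T=\delta+\frac1r\log\frac1\eps+O(1),\qquad \bar a=\frac{m+o(1)}{T}.
\end{equation}
The response is continuously differentiable in $\mu$, and
\begin{equation}\label{eq:main}
\bar\sigma=(1+o(1))\,\frac{m}{rT^2(\mu+\mu_0)}-(1+o(1))\,\kappa-\chi .
\end{equation}
Here $\mu_0=\mu_0(\mu,\delta)\asymp e^{-r_*\delta}$. The last term is $\chi=0$ if $2r_*>r$, and $\chi\asymp\eps^{r_*/r-1}/\delta$ otherwise. The error terms are uniform in $\mu$ as $\delta\to\infty$.
\end{theorem}

Each term has an interpretation. A burst recruits a fraction $m$ of the neurons. The network is then sub-critical for a time $\delta$, during which the activity falls to the order $\eps$. After recovery it grows back at rate $r$. A larger stimulus shortens this regrowth, which gives the first term of \eqref{eq:main}. But the stimulus also triggers spikes between bursts. The neurons concerned miss the next burst, which loses more spikes than were gained, and this gives $-\kappa$. Finally, $\chi$ comes from the neurons that fire late in one burst and miss the next.

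To state the consequences, let $\mu_p$ be the infimum of the stimuli for which $\bar a$ has covered a fraction $p$ of the way from $\bar a(0+)$ to the saturation value $1/\delta$. As in \cite{KC}, the \emph{dynamic range} is $10\log_{10}(\mu_{0.9}/\mu_{0.1})$ decibels.

\begin{corollary}\label{cor}
Fix $h$ and $\alpha>1$, and let $\delta\to\infty$.
\begin{enumerate}[(i)]
\item If $\mu=e^{-\xi\delta}$ with $\xi\in(0,r_*)$ fixed, then
\[
\delta\bar a\to\frac{mr}{r+\xi},\qquad \bar\sigma\sim\frac{mr\xi}{(r+\xi)^2}\,\frac1{\beta\log(1/\beta)} .
\]
\item Let $d=\max(2,r/r_*)$. For large $\delta$, we have $\bar\sigma>0$ if $\mu\le c\delta^{-d}$, and $\bar\sigma<0$ if $C\delta^{-d}\le\mu<\delta^{-3/2}$. If $2r_*>r$ and $\mu\delta^2\to\zeta\in(0,\infty)$, then $\bar\sigma\to m/(r\zeta)-\kappa$.
\item With $f_p=p+(1-p)mr/(r+r_*)$,
\[
\frac1\delta\log\frac{\mu_{0.9}}{\mu_{0.1}}\to r\Big(\frac m{f_{0.1}}-1\Big)_+-r\Big(\frac m{f_{0.9}}-1\Big)_+ .
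\]
This limit is positive if and only if $f_{0.1}<m$.
\end{enumerate}
\end{corollary}

Item (i) is a form of Weber's law: the sensitivity is inversely proportional to the stimulus, up to a slowly varying factor. It is much larger than the bound \eqref{eq:steady}. For $h=\mathbf 1_{[0,1]}$, the limit in (iii) is positive for all $\alpha\ge1.11$, and $\alpha=2$ gives asymptotically about $5.1\,\delta$ decibels. For the steady states, the ratio $\mu_{0.9}/\mu_{0.1}$ equals $81(10-\alpha)/(10-9\alpha)$ if $\alpha\le1$ and $81(\alpha-0.1)/(\alpha-0.9)$ if $\alpha\ge1$. It never exceeds $729$, that is about $28.6$ dB.

The second theorem holds for all initial conditions.

\begin{theorem}\label{thm:all}
Let $a$ be any solution and let $x=\delta\limsup_{t\to\infty}t^{-1}\int_0^ta$.
\begin{enumerate}[(i)]
\item If $\alpha\le1$, then $x\le\sqrt{2\beta}$. If moreover $\beta<(1-\alpha)^2$, then $a(t)\to a_\infty$.
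\item If $\alpha>1$, $\beta\le c$ and $\delta\ge\beta^{-3}$, then $x\le m-\kappa\beta+C\beta^2$.
\end{enumerate}
\end{theorem}

By (i), the gain $\bar a/\mu$ is at most $\sqrt{2/\beta}$ when $\alpha\le\alpha_c$, so the Weber regime requires super-criticality. By (ii), the loss of activity is macroscopic. Indeed $\delta\bar a\to m$ under the stimulus $\delta^{-2}$. Under the much larger stimulus $\beta/\delta$, with $\beta$ small and fixed, every solution has $x\le m-\kappa\beta/2$ for large $\delta$.

\section{Periodic activity}\label{sec:periodic}

In this section and the next, $\alpha>1$, $\delta$ is large and $\mu<\delta^{-3/2}$. Put $L=\log(1/\eps)$ and $\rho=\min(1,r_*/r)$. We shall often use
\[
\eps\delta\le C\eps^{1/3},\qquad L\le r_*\delta,
\]
and we absorb powers of $L$ in $\eps^c$.

We observe the network each time its activity grows through a level $\eta$, chosen with $\eps/2<\eta^2<2\eps$. This level is held fixed when we differentiate in $\mu$. Histories belong to the Banach space $L^1[-\delta,-1]\times C[-1,0]$, with norm
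\[
\|\varphi\|=\eta^{-1}\sup_{[-1,0]}|\varphi|+\int_{-\delta}^0|\varphi| .
\]
Let $\cA$ be the closed convex set of histories such that
\[
0\le\varphi\le1,\qquad \int_{-\delta}^0\varphi\le\eta^{\rho/2},\qquad \tfrac12\eta e^{rt}\le\varphi(t)\le2\eta e^{rt}\ \text{ on }[-1,0].
\]
Put $t_1=r^{-1}\log(1/\eta)=L/(2r)+O(1)$, $t_2=t_1+\delta$ and $t_3=t_2+2L/(3r)$. The burst will occur near $t_1$ and the recovery near $t_2$. Given a solution with history $\varphi$, we write $a=z+\mu w$, where
\begin{equation}\label{eq:zw}
z=\alpha S\,h*z\ \text{ with history }\varphi,\qquad w=S(1+\alpha\,h*w)\ \text{ with zero history}.
\end{equation}
Thus $\mu w$ counts the spikes that descend from the stimulus received after time $0$.

The first proposition describes one cycle.

\begin{proposition}\label{prop:cycle}
For $\varphi\in\cA$, we have $S\ge c$ on $[0,t_3]$, and the following estimates hold.
\begin{enumerate}[(i)]
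\item On $[0,t_1]$, $a\asymp z\asymp e^{r(t-t_1)}$ and $w\le Cz/\eta$.
\item On $[t_1,t_2]$, $a\asymp e^{-r_*(t-t_1)}+\mu$ and
\begin{gather*}
z+\eps^2\asymp e^{-r_*(t-t_1)}+\eps^2,\qquad c\le w\le C(1+z/\eta),\\
|S(t)-(1-m)|+\Big|\int_0^ta-m\Big|\le C\big(e^{-c(t-t_1)}+e^{r(t-t_2)}+\eps^c\big).
\end{gather*}
\item On $[t_2,t_3]$, $a\asymp\eps w\asymp\eps e^{r(t-t_2)}$ and
\[
z/w+\eps^2\asymp e^{-r_*\delta}+\eps^2,\qquad 1-S+|S'|\le C\big(e^{-r_*(t-t_2)}+\eps^{1/3}\big).
\]
\item There is a unique $T\in[t_2+L/(4r),t_3]$ with $a(T)=\eta$. It satisfies $T=\delta+L/r+O(1)$, and the history $\cP\varphi:=a(T+\cdot)$ belongs to $\cA$.
\end{enumerate}
Moreover, the history of the solution started at rest belongs to $\cA$ at some time.
\end{proposition}

The second one gives the periodic solution and its dependence on the stimulus.

\begin{proposition}\label{prop:periodic}
The map $\cP$ is a contraction of $\cA$. Its fixed point is continuously differentiable in $\mu$ and generates a $T$-periodic solution $a$. The solution started at rest is asymptotic to a translate of $a$. With $M=\int_0^Ta$ and some $\mu_0\asymp e^{-r_*\delta}$,
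\begin{gather}
\partial_\mu a=w+O(\eps^{c-1})\,a\quad\text{on }[0,t_3],\label{eq:da}\\
\partial_\mu T=-\frac{1+O(\eps^c)}{r(\mu+\mu_0)},\qquad M=m+O(\eps^c),\qquad \partial_\mu M=O(\eps^{c-1}).\label{eq:dT}
\end{gather}
\end{proposition}

The activity varies over many orders of magnitude during a cycle, so we work with relative perturbations. These are averaged along the ancestral lines of the spikes, which is the object of the next lemma.

\begin{lemma}\label{lem:average}
Let $0\le p(t,s)\le K\mathbf 1_{0\le t-s\le1}$ and $\int p(t,s)ds\le1$. Let $q$ be locally bounded, with
\[
q(t)=\int p(t,s)q(s)\,ds+f(t)\quad\text{for }t\ge t_0,\qquad |q|\le q_*\quad\text{on }[t_0-1,t_0).
\]
Let $(X_j)$ be the Markov chain with transition density $p$, started at $X_0=t$, killed with the missing probability and stopped below $t_0$.
\begin{enumerate}[(a)]
\item The mean number of visits of the chain to any unit interval is at most $C_K$. For $t\ge t_0$,
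\[
|q(t)-f(t)|\le q_*+\mathbb E\sum_{j\ge1,\;X_j\ge t_0}|f(X_j)|\le q_*+C_K\int_{t_0}^t|f| .
\]
\item If $p(t,s)=k(t-s)$ for a probability density $k$, then the oscillation of $q$ on $[t-1,t]$ is at most
$C_k\big(e^{-c_k(t-t_0)}q_*+(1+t-t_0)\sup_{[t_0,t]}|f|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A step shorter than $1/(2K)$ has probability at most $1/2$, which bounds the number of visits. Iterating the equation gives the first inequality. The density of $\sum_{j\ge1}\mathbb P(X_j\in ds)$ is at most $K$ times the mean number of visits to $[s,s+1]$, which gives the second.

(b) By linearity and (a), we may assume $f=0$. The values of $q$ after any time $t\ge t_0$ then lie between its bounds on $[t-1,t]$. Since $k*k$ is continuous and non-zero, some convolution power $k^{*N}$ is at least $c_k$ on an interval of length two. On $[t+N,t+N+1]$ we have $q=k^{*N}*q$, and the averaging densities at any two points have a common part of mass at least $c_k$. The oscillation therefore contracts by a factor $1-c_k$ every $N+1$ units of time.
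\end{proof}

\begin{lemma}\label{lem:exp}
Let $(\bar S,\gamma)$ be $(1,r)$ or $(1-m,-r_*)$, and assume $c\le S\le1$ on $[t_0,t']$.
\begin{enumerate}[(a)]
\item Suppose that $v=\alpha S\,h*v$ on $[t_0,t']$, that $v\asymp v_0$ on $[t_0-1,t_0]$ for a number $v_0>0$, and that $\int_{t_0}^{t'}|S-\bar S|\le C$. Then $v\asymp v_0e^{\gamma(t-t_0)}$ on $[t_0,t']$.
\item Suppose that $t'-t_0\le CL$, that $a\asymp a(t_0)e^{\gamma(t-t_0)}$ on $[t_0-1,t']$, and that $|S-\bar S|+|S'|+\mu/a\le C\eps^c$ on $[t_0,t']$. Fix $\theta>0$. Then, for $t\in[t_0+\theta L,t']$ and $s\in[0,1]$,
\begin{equation}\label{eq:shape}
\frac{a(t-s)}{a(t)}=e^{-\gamma s}+O(\eps^c),\qquad \frac{a'(t)}{a(t)}=\gamma+O(\eps^c),
\end{equation}
with constants that also depend on $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $k(s)=\alpha\bar Sh(s)e^{-\gamma s}$ is a probability density.

(a) The function $y=ve^{-\gamma(t-t_0)}/v_0$ solves $y=(S/\bar S)\,k*y$. Lemma \ref{lem:average}(a) gives $k*y(t)\le C+C\int_{t_0}^t|S-\bar S|\,k*y$, so $y\le C$ by Gr\"onwall's lemma. Conversely, $y(t)\ge c\,\mathbb E\prod_{X_j\ge t_0}S(X_j)/\bar S$. Since $\mathbb E\sum_{X_j\ge t_0}|\log(S(X_j)/\bar S)|\le C$, Jensen's inequality gives $y\ge c$.

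(b) Now $y=ae^{-\gamma(t-t_0)}/a(t_0)\asymp1$ solves $y=k*y+O(\eps^c)$. Lemma \ref{lem:average}(b) gives the first estimate. The second follows from
\begin{equation}\label{eq:aprime}
a'(t)=\alpha S(t)\int a(t-s)\,dh(s)+\lambda(t)S'(t)
\end{equation}
and $\alpha\bar S\int e^{-\gamma s}dh(s)=\gamma$, where $dh$ is the distributional derivative of $h$ on $\mathbb R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cycle}]
We use the comparison principle for the positive linear equations \eqref{eq:zw}. As $S\le1$, both $z$ and $w+1/(\alpha-1)$ satisfy $v\le\alpha h*v$. From any starting time, they therefore grow at most like $Ce^{rt}$.

\emph{Growth.} On $[0,t_1]$ this gives $z\le C\eta e^{rt}$ and $w\le Ce^{rt}$, so $a\le Ce^{r(t-t_1)}$. Hence $\int_0^{t_1}\lambda\le C$, and $S\ge c$ by \eqref{eq:S}. Also $1-S\le C(\eps^c+e^{r(t-t_1)})$, whose integral is bounded. Lemma \ref{lem:exp}(a) yields (i).

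\emph{Burst and decay.} Put $A(t)=\int_0^ta$ and $R(t)=\eps^c+e^{r(t-t_2)}$. For $0\le t\le t_2$, (i) gives $\int_{-\delta}^{t-\delta}a\le CR(t)$. Thus $S=1-A+O(R)$, and $A\le C$. Consequently
\[
\int_0^t\lambda=\alpha\,h*A(t)+O(\eps^c)\le C,
\]
so that $S\ge c$. Dividing \eqref{eq:S} by $S$ and integrating, we get
\[
A=g(h*A)+O(R),\qquad g(x):=1-e^{-\alpha x}.
\]
We have $A(t-1)\le h*A(t)\le A(t)$. The upper bound gives $A-g(A)\le CR$. Since $g$ is concave with $g'(m)=\alpha_*<1$, this implies $A\le m+CR$. Since $A(t_1-1)\ge c$, the lower bound and concavity give a constant $\theta<1$ such that
\[
(m-A(t))_+\le\theta\,(m-A(t-1))_++CR(t)\qquad\text{on }[t_1,t_2].
\]
Iterating proves the estimate on $S$ and $A$ in (ii). In particular, $\alpha S\le(1+\alpha_*)/2<1$ on $[t_1+C,t_2-C]$.

Lemma \ref{lem:exp}(a) now gives $z\asymp e^{-r_*(t-t_1)}$ for $0\le t-t_1\le\min(\delta,2L/r_*)$. On the rest of $[t_1,t_2]$, if any, comparison gives $z\le C\eps^2$. Next, $w\ge S\ge c$. The function $w-Cz/\eta$ solves the same equation as $w$ and is non-positive on $[t_1-1,t_1]$. By comparison, it is at most $C$ on $[t_1,t_2]$. It follows that $a\asymp z+\mu$. As $e^{-r_*(t-t_1)}+\mu\ge\eps$, the terms $\eps^2$ can be dropped in the estimate of $z+\mu$, and (ii) is proved.

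\emph{Recovery.} On $[t_2-1,t_2]$ we have $w\asymp1$ and $z+\eps^2\asymp e^{-r_*\delta}+\eps^2$. Hence $a\le C\eps e^{r(t-t_2)}\le C\eps^{1/3}$ on $[t_2,t_3]$, and $S\ge c$ there. Together with (ii), this bounds $1-S(t)=\int_{t-\delta}^ta$ and $S'(t)=a(t-\delta)-a(t)$ as claimed. In particular $\int_{t_2}^{t_3}(1-S)\le C$. By Lemma \ref{lem:exp}(a), the solution of $v=\alpha S\,h*v$ equal to $1$ on $[t_2-1,t_2]$ is of order $e^{r(t-t_2)}$. Comparing $z+\eps^2v$ with multiples of $v$, and using $cv\le w\le Ce^{r(t-t_2)}$, we obtain (iii).

Apply Lemma \ref{lem:exp}(b) with $t_0=t_2+L/(5r)$. Then \eqref{eq:shape} holds with $\gamma=r$ on $[t_2+L/(4r),t_3]$. On this interval $a$ increases from the order $\eps^{3/4}$ to the order $\eps^{1/3}$. It crosses $\eta$ once, at $T=t_2+L/(2r)+O(1)$. The supremum and the integral of $a$ on $[T-\delta,T]$ are $O(\eps^{\rho/2}+\eps^{1/3})=o(\eta^{\rho/2})$. With \eqref{eq:shape}, this proves (iv).

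\emph{Start at rest.} Here $a=\mu w\le C\mu e^{rt}$, so $1-S+|S'|\le C\mu e^{rt}$. Since $w\asymp1$ on $[0,1]$, Lemma \ref{lem:exp}(a) and comparison give $a\asymp\mu e^{rt}$ as long as $\mu e^{rt}\le\eps^{1/3}$. We apply Lemma \ref{lem:exp}(b) from the time when $\mu e^{rt}=\eps^{4/5}$, and conclude as above.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:periodic}]
The Volterra equation \eqref{eq:a} is polynomial, so its solution depends smoothly on $(\varphi,\mu)$ as an element of $C[0,t_3]$. By \eqref{eq:aprime}, the same is true in $W^{1,1}[2,t_3]$ and in $C^1[t_2,t_3]$. Since $a'(T)>0$ and $T-\delta>2$, both $T$ and $\cP$ are $C^1$ near each point of $\cA$. Formula \eqref{eq:aprime} also gives $|a'|\le Ca$ on $[2,t_3]$.

\emph{Linearization.} Let a dot denote the derivative in a direction $(\dot\varphi,\dot\mu)$, and write $\dot\mu=\nu\eps$. The relative perturbation $q=\dot a/a$ solves
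\begin{equation}\label{eq:q}
q(t)=\int p(t,s)q(s)\,ds+\frac{\dot\mu}{\lambda(t)}+\frac{\dot S(t)}{S(t)},\qquad p(t,s)=\frac{\alpha h(t-s)a(s)}{\lambda(t)} .
\end{equation}
The kernel $p$ is bounded by Proposition \ref{prop:cycle}, and its killing probability is $\mu/\lambda(t)$. The same proposition gives
\begin{equation}\label{eq:w}
\eps w\le Ca\quad\text{on }[0,t_3],\qquad \int_0^{t_3}\eps w\le C\eps^{1/3}.
\end{equation}
By \eqref{eq:zw}, $\tilde q:=q-\nu\eps w/a$ solves \eqref{eq:q} without the term $\dot\mu/\lambda$. Put
\[
D=\|\dot\varphi\|+|\nu|\eps^{1/3},\qquad \Sigma(t)=D+\int_0^ta|\tilde q| .
\]
Then $|\tilde q|\le CD$ on $[-1,0)$ and $|\dot S/S|\le C\Sigma$. For $t\le t_1$, Lemma \ref{lem:average}(a) gives
\[
|\tilde q(t)|\le C\Sigma(t)+C\int_0^t\Sigma\le CLD+C\int_0^t(1+t_1-s)\,a(s)|\tilde q(s)|\,ds .
\]
Since $\int_0^{t_1}(1+t_1-s)a(s)ds\le C$, Gr\"onwall's lemma yields $|\tilde q|+\Sigma\le CLD$ on $[0,t_1]$.

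If the interval $[t_1+2L/r_*,t_2]$ is not empty, then $\lambda\asymp\mu$ on it, so the chain is killed there with probability at least $c$ at each step. The rest of $[t_1,t_3]$ has length $O(L)$. The chain started at $t\in[t_1,t_3]$ therefore visits $[t_1,t]$ at most $C\ell(t)$ times on average, where $\ell(t)=\min(1+t-t_1,L)$. Hence
\[
|\tilde q(t)|\le CLD+C\ell(t)\Sigma(t).
\]
Now $\Sigma'=a|\tilde q|$ and $\int_{t_1}^{t_3}\ell a\le C$. A second use of Gr\"onwall's lemma gives $\Sigma\le CLD$, and so
\begin{equation}\label{eq:qtilde}
|\tilde q|\le CL^2D,\qquad |q|\le Q:=C(|\nu|+L^2D)\qquad\text{on }[-1,t_3].
\end{equation}

\emph{Contraction.} Let $k(s)=\alpha h(s)e^{-rs}$. For $t\in[t_2+L/(4r),T]$, \eqref{eq:shape} gives $p(t,s)=k(t-s)(1+O(\eps^c))$. There we also have $|\dot\mu|/\lambda\le C\eps^{1/4}|\nu|$ and $|\dot S|\le Q(1-S)\le C\eps^cQ$. Thus $q=k*q+O(\eps^cQ)$. By Lemma \ref{lem:average}(b), the oscillation of $q$ on $[T-1,T]$ is $O(\eps^cQ)$.

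Differentiating $a(T)=\eta$ gives
\begin{equation}\label{eq:Tdot}
\dot T=-\frac{q(T)}{r+O(\eps^c)} .
\end{equation}
The derivative of $\cP\varphi$ is the function $a\,(q+\dot Ta'/a)$, read on $[T-\delta,T]$. On $[T-1,T]$ it is $O(\eta\eps^cQ)$, by \eqref{eq:shape} and the oscillation bound. Its $L^1$ norm is at most $CQ(1-S(T))\le C\eps^cQ$. Altogether, its norm is at most
\begin{equation}\label{eq:contraction}
C\eps^c\big(\|\dot\varphi\|+|\nu|\big).
\end{equation}
As $\cA$ is convex, $\cP$ is a contraction. Its fixed point is $C^1$ in $\mu$ by the implicit function theorem. Along the solution started at rest, the successive histories and return times converge geometrically. This solution is therefore asymptotic to a translate of the periodic one.

\emph{Derivatives at the fixed point.} Take $\nu=1$, and let $\dot\varphi$ be the corresponding derivative of the fixed point. Then \eqref{eq:contraction} gives $\|\dot\varphi\|\le C\eps^c$, and \eqref{eq:qtilde} gives \eqref{eq:da}. By Proposition \ref{prop:cycle}(iii),
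\[
a(T)/w(T)=\mu+z(T)/w(T)=\mu+\mu_0+O(\eps^2)
\]
for some $\mu_0\asymp e^{-r_*\delta}$. With \eqref{eq:Tdot}, this is the formula for $\partial_\mu T$. By Proposition \ref{prop:cycle}, the mass of $a$ is $m+O(\eps^c)$ on $[0,t_1+\delta/2]$ and $O(\eps^c)$ on the rest of the period. Finally, $\dot M=\int_0^Taq+\eta\dot T=O(\eps^c)$ by \eqref{eq:w} and \eqref{eq:qtilde}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Propositions \ref{prop:cycle} and \ref{prop:periodic} give the convergence, the identity $\bar a=M/T$ and \eqref{eq:T}. They also give
\begin{equation}\label{eq:split}
\bar\sigma=(1+o(1))\frac m{rT^2(\mu+\mu_0)}+\frac{\partial_\mu M}T .
\end{equation}
The first term is of order $1/(\eps\delta^2)$. Fix a large constant $b$. If $\mu\le\delta^{-b}$, then the second term, which is $O(\eps^{c-1}/\delta)$, is negligible compared with the first. So are $\kappa$ and $\eps^{r_*/r-1}/\delta$, and \eqref{eq:main} follows.

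From now on $\mu\ge\delta^{-b}$, so that $\eps=\mu(1+O(\mu))$ and $L=O(\log\delta)$. We need a sharper estimate of $\partial_\mu M$, which will come from an exact identity. A dot now denotes $\mu\partial_\mu$. Put $\Theta=T-\delta$, so that
\[
\Theta=L/r+O(1),\qquad \dot\Theta=-1/r+O(\mu^c).
\]
Extend $a$ periodically and move the time origin to $t_1$, which does not depend on $\mu$. Then $a(t)\asymp e^{rt}$ on $[-\Theta,0]$ and $a(t)\asymp e^{-r_*t}+\mu$ on $[0,\delta]$. By \eqref{eq:da}, \eqref{eq:w}, periodicity and $|a'|\le Ca$,
\begin{equation}\label{eq:adot}
\dot a=\mu w+O(\mu^c)\,a\quad\text{on }[-t_1,\delta],\qquad |\dot a|\le Ca\quad\text{on }[-\Theta,2\delta].
\end{equation}

\emph{An identity for $M$.} Let $H(t)=\int_t^\delta a$ and $G(t)=\int_\delta^{\delta+t}a$, so that $S(t+\delta)=1-H(t)-G(t)$. The function $S'/S$ has zero integral over a period, and $H'=-a$. Hence
\[
\mu T+\alpha M=\int_{-\Theta}^\delta\frac a{1-H-G},\qquad -\log(1-M)=\int_{-\Theta}^\delta\frac a{1-H}.
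\]
With $\Phi(x):=\alpha x+\log(1-x)$, subtraction gives
\begin{equation}\label{eq:identity}
\Phi(M)+\mu T=\int_{-\Theta}^\delta\psi,\qquad \psi:=\frac{aG}{(1-H)(1-H-G)} .
\end{equation}
We record that
\begin{equation}\label{eq:Phi}
\Phi(m)=0,\qquad \Phi'(m)=-\frac1{w_*},\qquad \frac{mw_*}{1-m}-1=\frac\kappa{w_*}.
\end{equation}
The denominators in $\psi$ are bounded below. By \eqref{eq:adot}, $|\dot G|\le C|G|$ and $|\dot H|\le CH$, so $|\psi|+|\dot\psi|\le Ca|G|$. We have $|G(t)|\le C\mu|t|$ on $[-\Theta,0]$, and $G(t)=\int_{-\Theta}^{t-\Theta}a$ by periodicity. Therefore
\begin{equation}\label{eq:psi}
|\psi|+|\dot\psi|\le C\mu+Ce^{-r_*t}\min\big(1,e^{r(t-\Theta)}\big)\mathbf 1_{t\ge0}\le C\mu^\rho\qquad\text{on }[-\Theta,\delta].
\end{equation}

\emph{The quiet phase.} Let $t_*=\Theta+2L/r_*$ and $U=[t_*,\delta-t_*]$. On $[t_*/2,\delta-t_*]$ we have $w\le C$ and $S=1-m+O(\mu^c)$. Thus
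\[
w-w_*=\alpha_*\,h*(w-w_*)+O(\mu^c)
\]
there, and $w=w_*+O(\mu^c)$ on $U$ because $\alpha_*<1$. Also $z=O(\mu^2)$ on $U$. Both $a$ and $\dot a$ are therefore equal to $\mu w_*(1+O(\mu^c))$ on $U$.

Moreover, $H$ and $\dot H$ are $O(\mu\delta)$ on $U$. Writing $G(t)=M-\int_{t-\Theta}^\delta a$ and using \eqref{eq:dT}, we get $G=m+O(\mu^c)$ and $\dot G=O(\mu^c)$ on $U$. It follows that
\[
\int_U\dot\psi=(1+o(1))\,\frac{mw_*}{1-m}\,\mu\delta .
\]
Let $J$ be the integral of $\dot\psi$ over $[-\Theta,\delta]\setminus U$, a set of length $O(L)$. We differentiate \eqref{eq:identity}. The moving endpoint contributes $O(\mu)$, and the derivative of $\mu T$ is $(1+o(1))\mu\delta$. With \eqref{eq:Phi}, we obtain
\begin{equation}\label{eq:dM}
\frac{\partial_\mu M}T=-(1+o(1))\,\kappa-(w_*+o(1))\frac J{\mu\delta}.
\end{equation}

\emph{The case $2r_*>r$.} Here $\rho>1/2$, and \eqref{eq:psi} gives $J=O(L\mu^\rho)=o(\mu^{1/2})$. Since $\mu^{-1/2}\delta^{-1}\le1+1/(\mu\delta^2)$, the last term of \eqref{eq:dM} is absorbed in the two error terms of \eqref{eq:main}.

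\emph{The case $2r_*\le r$.} Here $\rho=r_*/r\le1/2$, and it remains to prove that $J\asymp\mu^\rho$. Let $I=[\Theta/2,3\Theta/2]$. By \eqref{eq:psi}, $|\psi|+|\dot\psi|\le C\mu^{3\rho/2}$ outside the interior of $I$. Put $\cD=\mu\partial_\mu+\dot\Theta\,\partial_t$. Then
\[
J=\int_I\cD\psi+O(L\mu^{3\rho/2}).
\]
On $[0,3\Theta/2]$ we have $a\ge c\mu^{3/4}$. So \eqref{eq:adot} and Proposition \ref{prop:cycle} give $\dot a=O(\mu^c)a$ on $[-t_1,3\Theta/2]$. Lemma \ref{lem:exp}(b), applied from time $\Theta/4$, gives $a'/a=-r_*+O(\mu^c)$ on $I$. Hence, on $I$,
\[
\cD a=(\rho+O(\mu^c))\,a,\qquad \cD H=O(\mu^c),\qquad \cD G=\int_{-\Theta}^{t-\Theta}\dot a+a(-\Theta)\dot\Theta=O(\mu^cG+\mu^{1/2}).
\]
The term $\mu^{1/2}$ bounds the contribution of $[-\Theta,-t_1]$. Since $\mu^{1/2}\int_Ia\le C\mu^{(1+\rho)/2}\le C\mu^{3\rho/2}$, we find
\[
J=(\rho+o(1))\int_I\psi+o(\mu^\rho).
\]
Finally, $\psi\asymp e^{-r_*t}\min(1,e^{r(t-\Theta)})$ on $I$, and $r>r_*$. Thus $\int_I\psi\asymp e^{-r_*\Theta}\asymp\mu^\rho$. Together with \eqref{eq:split} and \eqref{eq:dM}, this proves the theorem. \qed

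\begin{proof}[Proof of Corollary \ref{cor}]
Relative to the first term of \eqref{eq:main}, the other two are of order $\eps\delta^2$ and, when $\chi\neq0$, $\eps^{r_*/r}\delta$. With \eqref{eq:T}, this gives (i) and (ii). In particular $\bar a$ is increasing near $\mu=0$, so $\bar a(0+)$ exists.

Write $\mu=e^{-\xi\delta}$. Uniformly in $\mu<\delta^{-3/2}$, \eqref{eq:T} gives
\[
\delta\bar a=\frac{mr}{r+\min(\xi,r_*)}+o(1).
\]
The level of $\delta\bar a$ that defines $\mu_p$ therefore tends to $f_p$. If $f_p<m$, it follows that $\delta^{-1}\log(1/\mu_p)\to r(m/f_p-1)$. If $f_p\ge m$, then $\mu_p\ge e^{-\xi\delta}$ eventually, for every $\xi>0$. On the other hand, $a\ge\mu S$ gives $\delta\bar a\ge\beta/(1+\beta)$, so $\mu_p\le C/\delta$. In that case $\delta^{-1}\log(1/\mu_p)\to0$, and (iii) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{sec:all}

Let $\langle\cdot\rangle$ denote limits of time averages along a sequence of multiples of $\delta$. We choose it so that $\delta\langle a\rangle=x$ and all the averages below converge. By \eqref{eq:a}, $\langle S\rangle=1-x$ and $\delta\langle a/S\rangle=\beta+\alpha x$.

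Suppose that $a_1\ge0$ and that $S(t)\le s_0-\int_{t-\delta}^ta_1$ for all large $t$, where $s_0$ is a constant. Then $0<S(s)\le s_0-\int_{t-\delta}^sa_1$ for $s\in[t-\delta,t]$. Integration, followed by Jensen's inequality over consecutive intervals of length $\delta$, gives
\begin{equation}\label{eq:jensen}
\int_{t-\delta}^t\frac{a_1}S\ge-\log\Big(1-\frac1{s_0}\int_{t-\delta}^ta_1\Big),\qquad \delta\Big\langle\frac{a_1}S\Big\rangle\ge-\log\Big(1-\frac{\delta\langle a_1\rangle}{s_0}\Big).
\end{equation}
With $a_1=a$ and $s_0=1$, we get
\begin{equation}\label{eq:basic}
-\log S(t)\le\beta+\alpha\int_{t-\delta-1}^ta,\qquad -\log(1-x)\le\beta+\alpha x .
\end{equation}

(i) As $-\log(1-x)\ge x+x^2/2$, we have $x\le\sqrt{2\beta}$ when $\alpha\le1$. If $\alpha<1$, the steady rate $\lambda_\infty=\mu+\alpha a_\infty$ is at most $\mu/(1-\alpha)$. The bounded function $v=a-a_\infty$ solves $v=\alpha S\,h*v-\lambda_\infty\int_{t-\delta}^tv$. Hence
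\[
\limsup|v|\le\Big(\alpha+\frac\beta{1-\alpha}\Big)\limsup|v|,
\]
and $v\to0$ if $\beta<(1-\alpha)^2$.

(ii) By \eqref{eq:basic} and the concavity of $\Phi$, we have $x\le m+C\beta$. We may thus assume $x=m+O(\beta)$, since otherwise there is nothing to prove. We improve \eqref{eq:basic} by showing that part of the activity is spread evenly in time.

Let $N=O(\log(1/\beta))$ be an integer with $\alpha_*^N\le\beta$. Call a large time $t$ \emph{good} if $\alpha\int_{t-\delta-N-1}^{t-\delta}a\le\beta$. The mass of $a$ on an interval of length $2\delta$ is at most $2$. By Markov's inequality, the other times occupy at most $2\alpha(N+1)/\beta\le\beta\delta$ of any interval of length $\delta$.

If $t$ is good, the first inequality of \eqref{eq:basic} gives $\Phi(1-S)\ge-2\beta$ on $[t-N,t]$. Hence $S\ge s_1:=1-m-C\beta$ there. Iterating \eqref{eq:a}, we find
\[
a(t)\ge\mu s_1\sum_{j=0}^N(\alpha s_1)^j\ge\frac y\delta,\qquad y:=\beta w_*-C\beta^2 .
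\]
Let $a_0$ equal $y/\delta$ at good times and $0$ elsewhere, and put $a_1=a-a_0\ge0$. Then \eqref{eq:jensen} applies with $s_0=1-(1-\beta)y$, and $\delta\langle a_1\rangle\ge x-y$. The Cauchy--Schwarz inequality gives $\delta\langle a_0/S\rangle\ge y(1-\beta)^2/\langle S\rangle$. Adding the two bounds,
\[
\beta+\alpha x\ge\frac{y(1-\beta)^2}{1-x}-\log\frac{1-x+\beta y}{1-y+\beta y}.
\]
By \eqref{eq:Phi} and $x=m+O(\beta)$, this yields
\[
\Phi(x)\ge\frac{xy}{1-x}-\beta-C\beta^2\ge\frac{\kappa\beta}{w_*}-C\beta^2 .
\]
Concavity gives $\Phi(x)\le(m-x)/w_*$, and (ii) follows. \qed

\section{Conclusion and Outlooks}

The sub-critical optimum of \cite{C18} is a property of steady states. With fast synapses and a weak stimulus, a super-critical network started at rest does not approach its steady state. It encodes the logarithm of the stimulus in the time between its bursts, and it can be far more sensitive than any steady network. The price is a response that is no longer monotone. The interaction function, absent from the steady theory, sets the range of this coding through the rates $r$ and $r_*$.

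Our results are asymptotic in $\delta$, with a threshold $\delta_0$ that is not explicit. They do not identify the connectivity that maximizes $\bar\sigma$ for given $\mu$, $\delta$ and $h$, nor do they exclude other attractors for other initial conditions. Interaction functions with unbounded support are not covered.

The results also concern the mean-field limit only. In a network of $n$ neurons, the regrowth starts from about $n\eps$ spikes per unit time. We therefore expect the Weber regime to end near $\mu=1/n$ when this value exceeds $e^{-r_*\delta}$. Proving this, and comparing the sensitivity with the jitter of the burst times, would tell how small a change of stimulus a finite network can detect.

\end{document}
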